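# Winners and Losers in School Choice: Sharp Welfare Comparisons of Deferred Acceptance and the Boston Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mennle and Seuken showed that, under truthful reporting, the classic Boston mechanism (BM) rank dominates Deferred Acceptance (DA) whenever the two are comparable. Still assuming truthful reporting, we give a comparison that holds at every profile. For each $k$, BM pushes no more students out of their top $k$ than it moves up to a school in their top $k-1$. Apart from the fact that a single student cannot move alone, these inequalities characterize the possible rank changes. They yield the exact worst-case welfare ratio for every scoring rule. In particular, BM is always at least as good as DA if and only if scores, normalized to zero at the last rank, at least halve from each rank to the next. For six or more schools, we also find all scoring rules under which the adaptive Boston mechanism (ABM) always lies between the two. If every preference order occurs and every single priority profile has positive probability, we show that BM, ABM, and DA are ordered lexicographically. Finally, fix three or more equally large schools with as many seats in total as students. As the market grows, BM and DA are comparable at a vanishing share of profiles. For fixed priorities, the share at which BM strictly rank dominates ABM also vanishes, as Mennle and Seuken conjectured.

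## 1 Introduction

School districts commonly judge an assignment by how many students receive their first choice, their second choice, and so on. An administrator who selects a mechanism therefore needs to know how these numbers depend on that selection. We study this question for three widely used mechanisms, taking reported preferences to be true.

### 1.1 Boston and Deferred Acceptance beyond Comparability

Under the *Boston mechanism* (BM), admissions are final as soon as they are made. Under *Deferred Acceptance* (DA), a later applicant with higher priority can displace an earlier one. DA is strategyproof, whereas BM is designed to favor high ranks.

Mennle and Seuken (2014, Theorem 1) made the advantage of BM precise: if one of the two rank distributions stochastically dominates the other, then that of BM dominates. Their proof shows that BM is ahead at the first rank where the distributions differ. It does not limit how far BM can fall behind at later ranks. This matters because in their largest reported comparison of the two mechanisms, only 8% of the profiles were comparable.

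### 1.2 The Position of the Adaptive Boston Mechanism

The *adaptive Boston mechanism* (ABM) lets students pass over schools that are already full. One expects its welfare to lie between those of BM and DA, but Mennle and Seuken found exceptions on both sides. They proved that, under a single uniform lottery, DA rarely dominates ABM in large markets. They left open whether any such result holds between BM and ABM. They also conjectured that strict dominance of BM over ABM becomes rare.

### 1.3 A Motivating Example

Four schools have one seat each, and all use the priority order $1\succ2\succ3\succ4$. Students 1, 2, and 3 have preferences $a\succ b\succ c\succ d$. The list of student 4 begins with $b\succ d$. The students obtain the following ranks.

| Mechanism | Student 1 | Student 2 | Student 3 | Student 4 | Cumulative rank distribution |
|---|---|---|---|---|---|
| DA | 1 | 2 | 3 | 2 | $(1,3,4,4)$ |
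| BM | 1 | 3 | 4 | 1 | $(2,2,3,4)$ |

The distributions are incomparable, and BM hurts more students than it helps. However, the two losses, from rank 2 to 3 and from rank 3 to 4, do not overlap. If rank $k$ is worth $u_k$ and $u_4=0$, the losses add up to $u_2$, while the gain is $u_1-u_2$. So BM is at least as good exactly when $u_1\ge 2u_2$. We show that losses can be charged to gains in this way in every market.

### 1.4 Contributions

Our main result characterizes the rank changes that can occur between DA and BM (Theorem 1). It gives the optimal welfare guarantee for every scoring rule, with no assumption on preferences, capacities, or priorities (Theorem 2). The theorem of Mennle and Seuken follows as a special case. For at least six schools, we also determine the scoring rules under which ABM is always weakly above DA, and those under which it is always weakly below BM (Theorem 3).

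We then turn to large markets. For priority distributions that support all single priority profiles, we prove the missing comparison of BM and ABM in both limit regimes of Mennle and Seuken (Theorem 4). For a fixed number $m\ge3$ of schools with $n/m$ seats each, we prove their conjecture and show that the comparability hypothesis of their theorem almost never holds (Theorem 5).

## 2 Related Work

Abdulkadiroğlu and Sönmez (2003) proposed the algorithm of Gale and Shapley (1962) as a replacement for BM. Ergin and Sönmez (2006) studied the equilibria of BM, from which we abstract. Kojima and Ünver (2014) axiomatized BM, and Dur (2019) axiomatized ABM. Featherstone (2011) developed rank dominance as a welfare criterion.

The closest work is that of Mennle and Seuken (2014), whose lexicographic comparison of BM and DA relies on Harless (2015) for school-specific priorities. The factor 2 for assigning seats greedily, rank by rank, is known from maximal matchings (see Chakrabarty and Swamy, 2014). It holds against every assignment, but it cannot show that BM is better than another mechanism. Theorem 2 determines how far this factor falls against DA, and when it reaches 1.

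For uniformly random preferences, unit capacities, and a common priority order, Pritchard and Wilson (2023) computed the limiting rank distributions of all three mechanisms. Their results already order the mechanisms in that regime, where Theorem 4 adds only an exponential bound and more general priorities. The main content of Theorem 4 is the case of large schools. Ortega (2026) showed that in one-to-one random markets all three mechanisms have expected average rank asymptotic to $\log n$. Arnosti (2016) obtained single crossing results in continuum markets. Lemma 3 below adapts the coupon collector argument of Wilson (1972) and Knuth (1976), which Ortega also uses.

## 3 Preliminaries

**Preferences.** A *setting* consists of a set $N$ of $n$ students, a set $M$ of $m$ schools, and capacities $q_j\ge1$ with $\sum_jq_j\ge n$. A *preference profile* $P$ gives each student a strict order of all schools. Her $k$th choice has *rank* $k$. We write $f_j$ for the number of students whose first choice is $j$.

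**Priorities.** A *priority profile* $\pi$ gives each school $j$ a strict order $\pi_j$ of the students. It is *single* if these orders agree. A *priority distribution* $\mathbb P$ is a distribution over priority profiles and does not depend on $P$. The uniform distribution over single priority profiles is $\mathbb U$.

**Assignments.** A deterministic assignment $x$ gives each student $i$ a school $x(i)$ and respects capacities. A random assignment is a lottery over these. Let $d_k^x$ be the expected number of students who obtain rank $k$, and let $c_k^x=d_1^x+\dots+d_k^x$.

We say that $x$ *rank dominates* $y$ if $c_k^x\ge c_k^y$ for all $k$, and *strictly* so if also $c^x\neq c^y$. Two assignments are *comparable* if one rank dominates the other. We write $x\succeq_{\rm lex}y$ if $d^x$ is lexicographically at least $d^y$. In that case $x$ rank dominates $y$ whenever the two are comparable.

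**Mechanisms.** All three mechanisms proceed in rounds. A school is *open* if it has an empty seat and *full* otherwise.

- In round $k$ of BM, every unassigned student applies to her $k$th choice. Schools permanently fill their empty seats from these applicants in priority order.
- ABM differs only in that every unassigned student applies to her best open school.
- Under DA, every unassigned student applies to her best school that has not rejected her. Each school keeps the students of highest priority among its current students and new applicants, up to capacity.

We write $\mathrm{BM}^\pi(P)$ for the outcome at $\pi$ and $\mathrm{BM}^{\mathbb P}(P)$ for the lottery induced by $\mathbb P$, and likewise for ABM and DA. We often omit $P$.

We use two standard facts. First, $\mathrm{DA}^\pi$ is *stable*: a school that a student prefers to her own is full of students with higher priority. Second, for single $\pi$ it is a serial dictatorship: students take their best open school in priority order.

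## 4 Student Welfare Comparison at Every Profile

We first define the welfare measures (Section 4.1). We then compare BM with DA (Section 4.2) and ABM with both (Section 4.3).

### 4.1 Scoring Rules and Rank Changes

**Definition 1 (Scoring Rule).** A *scoring rule* is a nonzero vector $u$ with $u_1\ge\dots\ge u_m=0$. The *welfare* of $x$ is $W_u(x)=\sum_ku_kd_k^x$. The *decay rate* of $u$ is $\rho(u)=\max\{u_{k+1}/u_k: u_k>0\}$.

Summation by parts gives

$$W_u(x)-W_u(y)=\sum_{k=1}^{m-1}(u_k-u_{k+1})(c_k^x-c_k^y).\tag{1}$$

**Definition 2 (Winners and Losers).** Fix $\pi$, $P$, and a deterministic assignment $y$. Let $b_i$ be the rank of student $i$ under $\mathrm{BM}^\pi$, and let $a_i$ be her rank under $y$. She is a *winner* if $b_i<a_i$ and a *loser* if $b_i>a_i$. In either case, $(b_i,a_i)$ is her *rank change*.

**Definition 3 (Priorities among Equal Ranks).** The assignment $y$ *respects priorities among equal ranks* if the following holds. Whenever $i'$ gives school $y(i)$ the same rank as $i$ does and has priority over $i$ there, $i'$ weakly prefers $y(i')$ to $y(i)$.

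Every stable assignment has this property. So do the outcomes of the Chinese parallel mechanisms (Chen and Kesten, 2017), which run DA within successive bands of ranks.

### 4.2 Comparing BM and DA

Our main result describes exactly what can happen to the students' ranks when BM replaces DA.

**Theorem 1.**

*(a) For every setting, every $\pi$ and $P$, and every $y$ that respects priorities among equal ranks, in particular $y=\mathrm{DA}^\pi(P)$,*

$$\#\{i: a_i\le k<b_i\}\ \le\ \#\{i: b_i<a_i\text{ and }b_i<k\}\qquad\text{for all }k.\tag{2}$$

*(b) A finite list of pairs $(b_i,a_i)$ of positive integers with $b_i\ne a_i$ is the list of rank changes between BM and DA for some setting, $\pi$, and $P$ if and only if it satisfies (2) and its length is not 1. Unit capacities always suffice. A single priority profile suffices if the list contains a loser.*

*Proof Outline (formal proof in Appendix A).* We map each loser to a student who holds, under BM, the seat she would have had under $y$. That student is a winner admitted in an earlier round, or another loser admitted no later. Counting gives (2). Conversely, (2) allows us to arrange the list into chains like the one in Section 1.3, and we join these chains into one market. ∎

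Theorem 1 determines the worst case for every scoring rule.

**Theorem 2.** *Let $m\ge3$ and let $u$ be a scoring rule. For every setting with $m$ schools, every $\mathbb P$, and every $P$,*

$$W_u(\mathrm{DA}^{\mathbb P}(P))\ \le\ \max\{1,2\rho(u)\}\cdot W_u(\mathrm{BM}^{\mathbb P}(P)).\tag{3}$$

*For each $u$, the factor is the smallest possible, even if priorities are restricted to fixed single profiles or to $\mathbb U$. If $u_k>2u_{k+1}$ for all $k<m$, then (3) is strict unless $\mathrm{BM}^\pi(P)=\mathrm{DA}^\pi(P)$ for every $\pi$ in the support of $\mathbb P$.*

*Proof Outline (formal proof in Appendix B).* A winner who obtains rank $k$ gains at least $u_k-u_{k+1}$. By (2), the losses charged to her total at most $u_{k+1}$. A market with two types of students shows that the factor is optimal. ∎

Thus BM is at least as good as DA in all markets if and only if $u_k\ge2u_{k+1}$ for all $k<m$. The last sentence of Theorem 2 contains Theorem 1 of Mennle and Seuken: if DA rank dominates BM, then by (1) the inequality (3) is not strict for such a rule, so the assignments coincide.

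The following form of the result shows what replaces their comparability hypothesis.

**Corollary 1.** *For every setting with $m\ge3$, every $\mathbb P$ and $P$, and every $k\le m$,*

$$\sum_{l\le k}\left(\tfrac12\right)^{l}d_l^{\mathrm{BM}^{\mathbb P}(P)}\ \ge\ \sum_{l\le k}\left(\tfrac12\right)^{l}d_l^{\mathrm{DA}^{\mathbb P}(P)}.$$

*The statement fails if $\frac12$ is replaced by any $\lambda\in(\frac12,1]$.*

*Proof.* For $k<m$, apply Theorem 2 with $u_l=2^{-l}$ for $l\le k$ and $u_l=0$ otherwise. For $k=m$, use $u_l=2^{-l}-2^{-m}$. For the failure, use $u=(\lambda,\lambda^2,0,\dots,0)$. ∎

### 4.3 Comparing ABM with DA and BM

Under ABM, the round in which a student is admitted no longer determines her rank. As a result, far fewer scoring rules allow a guarantee.

**Theorem 3.** *Let $m\ge6$ and let $u$ be a scoring rule.*

*(a) $W_u(\mathrm{ABM}^{\mathbb P}(P))\ge W_u(\mathrm{DA}^{\mathbb P}(P))$ holds for all settings with $m$ schools and all $\mathbb P$ and $P$ if and only if $u_1\ge3u_2$ and $u_3=0$.*

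*(b) $W_u(\mathrm{BM}^{\mathbb P}(P))\ge W_u(\mathrm{ABM}^{\mathbb P}(P))$ holds for all settings with $m$ schools and all $\mathbb P$ and $P$ if and only if $u_2\ge2u_3$ and $u_4=0$.*

*Proof Outline (formal proof in Appendix C).* For sufficiency, we trace the seats that change hands at the top three ranks. Five small markets give necessity. ∎

For $m\ge6$, the full hierarchy is therefore guaranteed exactly for the rules $(u_1,u_2,0,\dots,0)$ with $u_1\ge3u_2$.

## 5 Student Welfare Comparison in Large Markets

The markets that limit Theorem 3 are special. We now ask what happens at typical profiles.

### 5.1 A Lexicographic Hierarchy

Call a profile *rich* if every preference order occurs in it.

**Theorem 4.** *Let $\mathbb P$ give positive probability to every single priority profile.*

*(a) If every school is some student's first choice, then $\mathrm{ABM}^{\mathbb P}(P)\succeq_{\rm lex}\mathrm{DA}^{\mathbb P}(P)$.*

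*(b) If $P$ is rich, then $\mathrm{BM}^{\mathbb P}(P)\succeq_{\rm lex}\mathrm{ABM}^{\mathbb P}(P)$.*

*In (a) and (b), the relation is strict unless the two mechanisms agree at $P$ for every $\pi$.*

*(c) For arbitrary capacities, both relations hold at all but a share $m!\,(1-1/m!)^n$ of the profiles. For $m=n$ and unit capacities, both hold strictly at all but a share $e^{-\Omega(n)}$.*

*Proof Outline (formal proof in Appendix D).* Part (a) refines the first-choice argument of Mennle and Seuken. For (b), we consider all priority profiles at which BM and ABM have different outcomes and take the earliest round in which skipping becomes possible. Up to the corresponding rank, no priority profile favors ABM. Richness lets us construct a single priority profile that strictly favors BM at that rank. ∎

Richness requires $n\ge m!$, so part (b) concerns markets with many students per school. For fixed $m$, it shows that ABM strictly rank dominates BM at an exponentially small share of profiles.

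### 5.2 The Frequency of Comparability

Theorem 4 gives the direction of rank dominance when it occurs. The next result shows that it rarely occurs, in the family of settings in which Mennle and Seuken simulated it.

**Theorem 5.** *Fix $m\ge3$, let $q_j=n/m$ for all $j$, and let $n\to\infty$ through multiples of $m$.*

*(a) Uniformly in $\mathbb P$, the share of profiles at which $\mathrm{DA}^{\mathbb P}$ is comparable with $\mathrm{BM}^{\mathbb P}$ or with $\mathrm{ABM}^{\mathbb P}$ tends to 0.*

*(b) Uniformly in $\pi$, the share of profiles at which $\mathrm{BM}^\pi$ and $\mathrm{ABM}^\pi$ differ and are comparable tends to 0.*

*Proof Outline (formal proof in Appendix E).* The sum $\sum_{k<m}c_k/(m-k)$ is the same under all three mechanisms up to an error of order $n^{1/4}$. Its weights are positive, so comparable rank distributions must be equally close in every coordinate. With high probability, however, some coordinate differs by at least $n^{1/3}/2$. ∎

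Because part (b) is uniform in $\pi$, it also covers a priority profile drawn independently of the preferences. This proves the conjecture in Section 4.5 of Mennle and Seuken (2014).

## 6 Conclusion

Under truthful reporting, BM has an advantage over DA at every profile: its rank distribution dominates once successive ranks are discounted by one half, and no weaker discounting suffices. Without discounting, the two are almost never comparable in large balanced markets with a fixed number of equal schools. ABM lies between them lexicographically at rich profiles under a single uniform lottery, but its worst-case guarantees cover few scoring rules.

These guarantees must be weighed against the weaker incentives of the Boston mechanisms (Mennle and Seuken, 2021). We have not determined whether Theorem 5 extends to unequal capacities or to a growing number of schools.

# APPENDIX

## A Proof of Theorem 1

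**Lemma 1.** *Let $x$ and $y$ be deterministic assignments. Let $I$ be a set of students $i$ for whom $y(i)\ne x(i)$ and school $y(i)$ is full under $x$. There is an injection $\sigma:I\to N$ with $x(\sigma(i))=y(i)\ne y(\sigma(i))$ for all $i\in I$.*

*Proof.* If $j$ is full under $x$, then at least as many students attend $j$ only under $x$ as attend it only under $y$. Choose an injection separately for each such school. ∎

Let $T(k)$ consist of the winners with $b_i<k$ and the losers with $b_i\le k$. Adding the number of losers with $b_i\le k$ to both sides shows that (2) is equivalent to

$$\#\{\text{losers } i: a_i\le k\}\le|T(k)|\qquad\text{for all }k.\tag{4}$$

The sets $T(k)$ increase with $k$.

**Step 1 (necessity).** Let $x=\mathrm{BM}^\pi$. A loser $i$ is rejected by $y(i)$ in round $a_i$ of BM, so this school is full after that round. Apply Lemma 1 to the losers and put $i'=\sigma(i)$. Then $b_{i'}\le a_i$, and $i'$ is a winner or a loser.

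If $b_{i'}=a_i$, both students applied to $y(i)$ in the same round, so $i'$ has priority over $i$ there. Definition 3 gives $a_{i'}\le b_{i'}$, so $i'$ is a loser. Hence $\sigma(i)\in T(a_i)$ in all cases. This proves (4) and part (a).

For $y=\mathrm{DA}^\pi$, the list cannot have length 1. A lone loser violates (2). If there is a winner, stability implies that her BM school is full of other students under DA, and one of them must also change schools.

**Step 2 (the market).** The empty list is realized by any market with one student. Now take a list indexed by $I$, with $|I|\ge2$, that satisfies (2). Given a cyclic permutation $\sigma$ of $I$, we build a market with unit capacities.

Create one student $i$ and one school $s_i$ for each $i\in I$. Add $2+\max_i\max\{a_i,b_i\}$ *filler* schools. Each filler has its own additional student, who ranks it first. These additional students have priority over all others at every school, so they take the fillers in round 1 and keep them under both mechanisms.

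Student $i$ gives rank $b_i$ to $s_i$ and rank $a_i$ to $s_{\sigma(i)}$. All her other positions up to $\max\{a_i,b_i\}$ contain fillers. It remains to choose $\sigma$ and the priorities so that BM gives her $s_i$ and DA gives her $s_{\sigma(i)}$.

**Step 3 (lists with a loser).** Process the losers in increasing order of $a_i$. By (4), we can choose distinct images $\sigma(i)\in T(a_i)$. If $\sigma(i)$ is a loser, then

$$a_{\sigma(i)}<b_{\sigma(i)}\le a_i.\tag{5}$$

The arcs $i\to\sigma(i)$ therefore form no cycle. They partition $I$ into paths that end at winners, possibly with no arcs. Join these paths into one cycle by mapping each winner to the start of the next path.

Use the following single priority order on $I$. The losers come first, in increasing order of $a_i$. The winners follow in their order along the cycle, starting from some loser. Then $\sigma^{-1}(i)$ precedes $i$ for every winner $i$.

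Under DA, suppose that every $i'\in I$ preceding $i$ has taken $s_{\sigma(i')}$. Then $s_{\sigma(i)}$ is open. If $i$ is a loser, it is her best school other than fillers. If she is a winner, $\sigma^{-1}(i)$ has already taken $s_i$. In both cases she takes $s_{\sigma(i)}$.

Under BM, we show by induction on $k$ that the students of $I$ admitted in round $k$ are those with $b_i=k$, each at $s_i$. By the induction hypothesis, such a student finds $s_i$ open. A student with $b_i>k$ applies to a filler, unless she is a loser with $a_i=k$ and applies to $s_{\sigma(i)}$. In that case, either $b_{\sigma(i)}<k$ and the school is full, or $\sigma(i)$ is a loser who applies in the same round and has priority by (5). So all students with $b_i>k$ are rejected, and those with $b_i=k$ are admitted.

**Step 4 (lists of winners only).** Take any cyclic $\sigma$ and fix an element $1\in I$. Add a student $z$ and a school $s_z$, which all other students rank last. The list of $z$ begins with $b_1$ fillers, followed by $s_1$ and $s_z$. Among the students of $I\cup\{z\}$, give $i$ the highest priority at $s_{\sigma(i)}$, and give $z$ the second highest at $s_1$.

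BM assigns each $i\in I$ to $s_i$ and assigns $z$ to $s_z$. Under DA, stability gives each $i$ either $s_i$ or $s_{\sigma(i)}$. Student 1 cannot receive $s_1$, since $z$ would prefer that school and has priority. So she receives $s_{\sigma(1)}$. This forces $\sigma(1)$ to $s_{\sigma^2(1)}$, and so on around the cycle. Student $z$ again receives $s_z$. ∎

## B Proof of Theorem 2

**Step 1 (the bound).** Fix $\pi$ and let $x=\mathrm{BM}^\pi$ and $y=\mathrm{DA}^\pi$. Let $g_l$ be the number of winners with $b_i=l$. By (2),

$$c_k^x-c_k^y=\#\{i:b_i\le k<a_i\}-\#\{i:a_i\le k<b_i\}\ \ge\ g_k-\sum_{l<k}g_l.$$

Insert this in (1). Since $\sum_{k=l+1}^{m-1}(u_k-u_{k+1})=u_{l+1}$, we obtain

$$W_u(x)-W_u(y)\ \ge\ \sum_{l=1}^{m-1}g_l(u_l-2u_{l+1})\ \ge\ (1-2\rho(u))\sum_{l=1}^{m-1}g_lu_l.\tag{6}$$

Because $0\le\sum_lg_lu_l\le W_u(x)$, this proves (3) for $\pi$. Taking expectations proves it for $\mathbb P$.

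If $u_l>2u_{l+1}$ for all $l<m$, then by (6) equality at $\pi$ requires that there are no winners. By (2), there are then no losers either. This proves the claim about strictness.

**Step 2 (optimality).** The factor cannot be below 1, since the mechanisms may coincide. Suppose that $\rho(u)>1/2$, and choose $k$ with $u_{k+1}=\rho(u)u_k>0$. Then $k\le m-2$.

Take a school $j$ with $Q$ seats, a school $h$ with room for everyone, and $m-2$ schools with one seat each. There are two types of students:

- $Q$ students of type I give rank $k$ to $j$ and rank $k+1$ to $h$.
- $Q'\ge Q+m-2$ students of type II give rank $k+1$ to $j$ and rank $h$ last.

Under BM, for any priorities, every student of type I who reaches round $k$ is admitted to $j$. So $h$ contributes no welfare, and the total is at most $Qu_k+mu_1$.

Suppose that the first $Q+m-2$ students of a single priority order have type II. Under DA, they fill all schools except $h$, and all students of type I receive $h$. Welfare is then at least $2Qu_{k+1}$. Under $\mathbb U$, the probability of such an order tends to 1 as $Q'\to\infty$. Letting $Q'\to\infty$ and then $Q\to\infty$ gives the ratio $2\rho(u)$. ∎

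## C Proof of Theorem 3

For sufficiency, it is enough to consider a fixed $\pi$.

**Step 1 (sufficiency in (a)).** Let $x=\mathrm{ABM}^\pi$, $y=\mathrm{DA}^\pi$, and $\Delta_k=c_k^x-c_k^y$. The mechanisms have the same first round. Let $F$ be the set of schools that are full after it.

Exactly $\Delta_1\ge0$ students are admitted in round 1 and later displaced under DA. Let $H$ contain those whose first choice is in $F$, and let $H'$ contain the others. Let $J$ be the set of students whom DA places in a school of $F$ that is not their first choice. They occupy seats vacated by $H$, so $|J|\le|H|$.

Consider the students who receive their second choice under DA and a worse school under ABM. Those whose second choice is in $F$ belong to $J$. Any other such student $i$ is rejected by $j=y(i)$ in round 2 of ABM, so $j$ is full after that round. Apply Lemma 1 to the latter students.

If ABM admits $\sigma(i)$ in round 1, then $\sigma(i)\in H'$. Otherwise it admits her in round 2. Then she was rejected by her first choice, $j$ is her best school outside $F$, and she has priority over $i$ at $j$. By stability, she prefers her DA school to $j$, so $\sigma(i)\in J$.

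Therefore $-\Delta_2\le2|J|+|H'|\le2\Delta_1$. If $u_3=0$ and $u_1\ge 3u_2$, then (1) gives

$$W_u(x)-W_u(y)=(u_1-u_2)\Delta_1+u_2\Delta_2\ge(u_1-3u_2)\Delta_1\ge0.$$

**Step 2 (sufficiency in (b)).** Now let $x=\mathrm{BM}^\pi$ and $y=\mathrm{ABM}^\pi$, with ranks $b_i$ and $a_i$, and define $\Delta_k$ as before. The same students receive their first choices, so $\Delta_1=0$. A student who receives her second choice under ABM also does so under BM, where she faces a subset of the same competitors in round 2. Hence $\Delta_2=\#\{i:b_i=2<a_i\}\ge0$.

Every student with $a_i\le3<b_i$ thus has $a_i=3$, and $y(i)$ is full after round 3 of BM. Lemma 1 maps these students injectively to students $i'$ with $b_{i'}\le3$ and $a_{i'}\neq b_{i'}$. Each of these satisfies $b_{i'}=2<a_{i'}$ or $b_{i'}=3<a_{i'}$. Hence $\Delta_3\ge-\Delta_2$. If $u_4=0$ and $u_2\ge 2u_3$, then (1) gives

$$W_u(x)-W_u(y)=(u_2-u_3)\Delta_2+u_3\Delta_3\ge(u_2-2u_3)\Delta_2\ge0.$$

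**Step 3 (necessity).** Take $m$ schools with one seat each. Three are called $e,j,h$. The other $m-3\ge3$ are fillers as in Appendix A and include $p,p',p''$. Besides the students who take the fillers, there are three students with common priority $1\succ2\succ3$.

The table shows the beginning of each list, and "$\dots,h$" means that $h$ is ranked last. The final column is the condition that the claimed welfare inequality imposes.

| $P_1$ | $P_2$ | $P_3$ | Ranks of students 1, 2, 3 | Condition |
|---|---|---|---|---|
| $p,e$ | $p,e,j,\dots,h$ | $p,p',j,h$ | ABM $(2,m,3)$, DA $(2,3,4)$ | $u_4=0$ |
| $p,e$ | $p,e,j,\dots,h$ | $p,p',p'',j,h$ | ABM $(2,m,4)$, DA $(2,3,5)$ | $u_4\ge u_3+u_5$ |
| $p,e,j$ | $p,j,\dots,h$ | $e,h$ | ABM $(3,m,1)$, DA $(2,2,2)$ | $u_1+u_3\ge3u_2$ |
| $p,e$ | $p,e,j,h$ | $p,p',j,\dots,h$ | BM $(2,3,m)$, ABM $(2,4,3)$ | $u_4=0$ |
| $p,p',j,\dots,h$ | $p,j,h$ | $e$ | BM $(m,2,1)$, ABM $(3,3,1)$ | $u_2\ge2u_3$ |

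The first three rows give the conditions in (a), and the last two give those in (b). ∎

## D Proof of Theorem 4

**Step 1 (part (a)).** For every $\pi$, ABM assigns $\min\{f_j,q_j\}$ first choices at each school $j$, which is the maximum possible. Suppose that $\mathrm{ABM}^\pi\ne\mathrm{DA}^\pi$ for some $\pi$. It suffices to find a single priority profile at which DA assigns fewer first choices.

Let $R_j$ be the set of students who are rejected in round 1 under $\pi$ and have second choice $j$. Write $z^+=\max\{z,0\}$. If $|R_j|\le(q_j-f_j)^+$ for all $j$, both mechanisms end by round 2 with the same outcome. So $|R_j|>(q_j-f_j)^+$ for some $j$.

Give the highest priority to the students admitted in round 1 at schools other than $j$, followed by $R_j$ and then everyone else. Under DA, the students of $R_j$ find their first choices full and turn to $j$. At most $(q_j-|R_j|)^+$ students then receive $j$ as a first choice. Since $f_j\ge1$, this is less than $\min\{f_j,q_j\}$.

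**Step 2 (the common rounds of BM and ABM).** Let $t(\pi)$ be the first round $t$ of $\mathrm{BM}^\pi$ after which some student is unassigned and more than $t$ schools are full. Put $t(\pi)=\infty$ if there is no such round.

**Lemma 2.** *Let $t=t(\pi)$.*

*(i) At the start of each round $s\le t$ of BM, the full schools are exactly the top $s-1$ choices of every unassigned student. BM and ABM agree in these rounds.*

*(ii) Suppose that $t<\infty$. The mechanisms have the same $d_1,\dots,d_t$. Suppose that after round $t$, school $j$ has $v_j$ empty seats and is the $(t+1)$th choice of $e_j$ unassigned students. Then BM admits $\min\{v_j,e_j\}$ students to $j$ at rank $t+1$, and ABM admits at most this many.*

*(iii) If the outcomes differ, then $t<\infty$, at least two schools are open after round $t$, and some open school $j$ receives more than $v_j$ applications in round $t+1$ of ABM.*

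*Proof.* (i) An unassigned student has been rejected by her top $s-1$ choices, so these are full. By the definition of $t$, no other school is full. Her $s$th choice is therefore her best open school.

(ii) Students admitted in round $s\le t$ obtain rank $s$, and all others obtain a rank greater than $t$. The remaining claim follows from the definition of BM and the capacity constraint.

(iii) By (i), $t<\infty$. Suppose that no school is oversubscribed in round $t+1$ of ABM. Then ABM gives every remaining student her best school among those open after round $t$. By induction on the rounds, BM also admits each of them when she reaches that school, so the outcomes agree. If only one school is open, it has room for all remaining students and is not oversubscribed. ∎

Call an applicant in round $t+1$ of ABM *direct* if she applies to her $(t+1)$th choice, and *indirect* otherwise.

**Step 3 (part (b)).** Suppose that BM and ABM differ at some priority profile. Among such profiles, choose $\pi$ to minimize $t=t(\pi)$. By Lemma 2, at every priority profile the mechanisms have the same $d_1,\dots,d_t$, and $d_{t+1}$ is weakly larger under BM. It suffices to find a single priority profile at which it is strictly larger.

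Let $R$ be the set of unassigned students and $F$ the set of full schools after round $t$ under $\pi$. Let $j$ be the school from Lemma 2(iii), and let $A$ be its set of applicants in round $t+1$ of ABM. Then $|A|>v_j\ge1$.

We first arrange that $A$ contains both direct and indirect applicants. Suppose that it contains only one kind, and take $i\in A$. Since $|F|>t$, some school of $F$ is not among her top $t$ choices. Hence there is a preference order that begins with the same $t$ choices as hers, has $j$ as its best school outside $F$, and is of the other kind. By richness, some student $i^*$ has this order. She is not in $R$, since she would otherwise be in $A$.

Exchange $i$ and $i^*$ in all priority orders. The first $t$ rounds proceed as before with the two names exchanged. Thus $i^*$ replaces $i$ in $R$ and in $A$, and $A$ now contains both kinds.

Next, define a single priority order. The students admitted in the first $t$ rounds come first, ordered by their round of admission. The students of $R$ follow, beginning with an indirect member of $A$ and ending with a direct member of $A$. In each of the first $t$ rounds, the previously admitted applicants precede the previously rejected ones, so these rounds are unchanged.

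In round $t+1$ of ABM, school $j$ admits an indirect applicant and rejects a direct one. It therefore admits at most $\min\{v_j-1,e_j-1\}$ students at rank $t+1$. By Lemma 2(ii), $d_{t+1}$ is strictly larger under BM.

**Step 4 (part (c)).** Draw $P$ uniformly. By a union bound, it fails to be rich with probability at most $m!\,(1-1/m!)^n$. A rich profile satisfies the hypotheses of both (a) and (b).

Now let $m=n$ with unit capacities. For every $\pi$, BM and ABM assign the maximum number of first choices, and BM assigns at least as many second choices as ABM. So for each of the two relations, we need only one single priority profile that makes the relevant inequality strict.

Reveal the first choices, and let $V$ be the set of schools with $f_j=0$. Since $\mathbb E|V|\sim n/e$, the bounded differences inequality gives $n/3\le|V|\le n/2$ with probability $1-e^{-\Omega(n)}$. For each school outside $V$, select one student who ranks it first, and call her its *holder*. For large $n$, we can split the other $|V|$ students into two groups of size at least $n/7$.

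Let $V'$ be the set of schools in $V$ that are second choices of students in the first group. Its expected size is at least $(1-e^{-1/7})n/3>0.044n$. By bounded differences, $|V'|\ge n/25$ with probability $1-e^{-\Omega(n)}$. Given this, each student in the second group independently has her second choice outside $V$ and her third choice in $V'$ with probability at least $1/100$. So with probability $1-e^{-\Omega(n)}$, some student $i$ does.

If the holders come first in the priority order and $i$ comes next, ABM admits $i$ to her third choice, a seat that BM assigns as a second choice. As BM assigns weakly more second choices at every other school, the first relation is strict. If instead the holder of $i$'s first choice comes first and $i$ comes next, DA gives her a school outside $V$ as a second choice. DA then fails to maximize first choices, so the second relation is strict too. ∎

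## E Proof of Theorem 5

Draw $P$ uniformly. All asymptotic bounds are uniform in $\pi$ and $\mathbb P$, and constants may depend on $m$. Put

$$w_j=q_j-f_j,\qquad w^*=\max_jw_j,\qquad S(x)=\sum_{k=1}^{m-1}\frac{n-c_k^x}{m-k}.$$

Note that $\sum_jw_j=0$. For $O\subseteq M$, let $\bar w(O)$ be the average of $w_j$ over $j\in O$.

**Step 1 (comparable assignments are close).**

**Lemma 3.** *Let $x$ be $\mathrm{BM}^\pi$, $\mathrm{ABM}^\pi$, or $\mathrm{DA}^\pi$. Conditional on all first choices,*

$$\mathbb E\,(S(x)-w^*)^2\le2mw^*+m^2.$$

*Proof.* Run the mechanism, revealing further preference entries one at a time when they are needed. Under ABM, this includes the entries that a student skips. In the end, each student has revealed her list exactly down to her assigned school.

Give weight $1/(m-k)$ to a step that reveals position $k+1$ of a list. There are $n-c_k^x$ such steps, so the total weight is $S=S(x)$. Given the past, each school not yet revealed in that list appears with probability equal to the weight.

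Let $Y_j$ count the steps that reveal $j$. Let $C_j\le S$ be the total weight of the steps before which $j$ is unrevealed in the list being read. Then $Y_j-C_j$ is the final value of a martingale that starts at zero and has at most $nm$ steps. The conditional variance of each increment is at most the weight of the step. Hence $\mathbb E(Y_j-C_j)^2\le\mathbb ES$.

Every school ends full, so $Y_j\ge w_j$. Thus $S-w_j\ge C_j-Y_j$ for all $j$.

Now let $\ell$ be a school that receives an application in the last round. Nobody is rejected in that round, so $\ell$ was open until then. It has never rejected anyone and has never been skipped. Every student who reveals $\ell$ therefore ends there, which gives $Y_\ell=w_\ell$ and $C_\ell=S$. Thus $S-w^*\le C_\ell-Y_\ell$.

Together, these bounds give $|S-w^*|\le\max_j|Y_j-C_j|$. With $\tau^2=\mathbb E(S-w^*)^2$, it follows that

$$\tau^2\le m\,\mathbb ES\le mw^*+m\tau\le mw^*+\tfrac12(m^2+\tau^2).\qquad∎$$

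We have $\mathbb Ew^*\le(\sum_j\operatorname{Var}f_j)^{1/2}\le\sqrt n$. Since $S$ is affine in the assignment, Lemma 3 gives $\mathbb E|S(x)-S(y)|=O(n^{1/4})$ for any two of $\mathrm{BM}^{\mathbb P}$, $\mathrm{ABM}^{\mathbb P}$, and $\mathrm{DA}^{\mathbb P}$. If $x$ and $y$ are comparable, then $|c_k^x-c_k^y|\le m|S(x)-S(y)|$ for all $k$. By Markov's inequality,

$$\Pr\Big[x,y\text{ are comparable and }\max_k|c_k^x-c_k^y|\ge\tfrac12n^{1/3}\Big]=O(n^{-1/12}).\tag{7}$$

**Step 2 (typical first choices).** With probability $1-o(1)$,

$$\max_j|w_j|\le n^{0.55}\quad\text{and}\quad|w_j-\bar w(O)|\ge n^{0.4}\ \text{ whenever } j\in O\subseteq M,\ |O|\ge2.\tag{8}$$

This follows from the central limit theorem. Each of the finitely many variables $w_j$ and $w_j-\bar w(O)$ is a sum of $n$ independent copies of a bounded variable with mean zero and positive variance.

**Step 3 (part (a)).** Fix $\pi$, and let $\Delta^\pi\ge0$ be the number of first choices under BM minus that under DA. ABM gives the same difference. We show that $\Delta^\pi>n^{1/3}$ with probability $1-o(1)$.

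Let $B_j(r)$ be the set of the $r$ students with lowest priority at $j$. Consider the sets $A=B_j(r)\setminus B_h(r')$ with $j,h\in M$ and $0\le r,r'\le2mn^{0.55}$. There are polynomially many, and they do not depend on $P$. By Hoeffding's inequality, with probability $1-o(1)$ all of them have the following properties:

- Each school is the first choice of $|A|/m\pm n^{0.3}$ members of $A$.
- Each ordered pair of distinct schools forms the top two choices of $|A|/(m(m-1))\pm n^{0.3}$ members of $A$.

Assume these properties and (8), let $n$ be large, and suppose that $\Delta^\pi\le n^{1/3}$. Put $z=-w$. Let $j$ maximize $z$ over $M$, and let $h$ maximize it over $M\setminus\{j\}$. By (8), $z_j\ge n^{0.4}$.

Let $D$ be the number of students with first choice $h$ who do not receive $h$ under DA. Since BM maximizes first choices at each school, $D\le z_h^++n^{1/3}$.

Let $r'$ be minimal such that $B_h(r')$ contains all students whom $h$ rejects under DA. By stability, no member of $B_h(r')$ receives $h$, so at most $D$ of them rank $h$ first. The first property, applied to $B_h(\min\{r',\lfloor2mn^{0.55}\rfloor\})$, gives $r'\le mz_h^++O(n^{1/3})$.

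Put $r=\lfloor m(z_j-n^{0.3})\rfloor$. At most $z_j$ members of $B_j(r)$ rank $j$ first, so $j$ rejects all of these in round 1. Thus every member of $B_j(r)\setminus B_h(r')$ with top choices $j,h$ applies to $h$ and stays there. By the second property, there are at least $(z_j-z_h^+)/(m-1)-O(n^{1/3})$ such students. School $h$ also keeps $f_h-D$ students who rank it first. Its capacity constraint therefore implies

$$z_h-z_h^++\frac{z_j-z_h^+}{m-1}\le O(n^{1/3}).$$

If $z_h\ge0$, the left side equals $(z_j-z_h)/(m-1)$. If $z_h<0$, it equals $z_h$ minus the average of $z$ over $M\setminus\{j\}$. Both expressions are nonnegative by the choice of $j$ and $h$. By (8) and $m\ge3$, both are then $\Omega(n^{0.4})$, a contradiction.

We have shown that $\Pr[\Delta^\pi\le n^{1/3}]=o(1)$ uniformly in $\pi$. Average over $\pi$ and apply Markov's inequality. For all but an $o(1)$ share of profiles, the event $\Delta^\pi>n^{1/3}$ has $\mathbb P$-probability at least $1/2$. At these profiles, the expected difference in first choices is at least $n^{1/3}/2$. Together with (7), this proves (a).

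**Step 4 (part (b)).** Fix $\pi$, condition on first choices that satisfy (8), and reveal BM round by round. Let $t=t(\pi)$ be as in Lemma 2. Whether $t\ge s$ is determined before round $s$.

Let $v_j^s$ be $q_j$ minus the number of applications to $j$ in rounds $1,\dots,s$. The set of open schools after round $s$ is $O_s=\{j:v_j^s>0\}$, with $O_0=M$. For $s\ge1$, the number of unassigned students is $\sum_{j\in O_s}v_j^s\le mn^{0.55}$.

We apply Hoeffding's inequality a bounded number of times to these students. Each application has error $n^{0.3}$ and conditional failure probability $e^{-\Omega(n^{0.05})}$. We discard the failure events.

By Lemma 2(i), the applications in a round $s$ with $2\le s\le t$ are conditionally independent and uniform on $O_{s-1}$. The number that each open school receives is thus the average of $v^{s-1}$ over $O_{s-1}$, up to $n^{0.3}$. Starting from $v_j^1=w_j-\bar w(M)$, induction over these rounds gives

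$$v_j^s=w_j-\bar w(O_{s-1})+O(n^{0.3})\qquad\text{for } j\in O_{s-1}.\tag{9}$$

By Lemma 2(iii), the outcomes can differ only if $t<\infty$ and $|O_t|\ge2$. Condition on such a history of the first $t$ rounds. Let $j$ minimize $v_j^t$ over $O_t$, put $v=v_j^t$, and let $\bar v$ be the average of $v^t$ over $O_t$. Then $v>0$ and $\bar v-v\ge0$. By (9),

$$v=w_j-\bar w(O_{t-1})+O(n^{0.3}),\qquad \bar v-v=\bar w(O_t)-w_j+O(n^{0.3}).$$

By (8), both quantities are at least $n^{0.4}/2$ for large $n$.

The remaining $m-t$ entries of the unassigned students are in independent uniform orders. For each student, they include all of $O_t$ and at least one full school. Her application in round $t+1$ of ABM is therefore uniform on $O_t$, and she is direct with probability

$$\theta=\frac{|O_t|}{m-t}\in\Big[\frac1m,\,1-\frac1m\Big].$$

By symmetry among the open schools, whether she is direct is independent of where she applies.

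School $j$ thus receives $\bar v+O(n^{0.3})>v$ applications, of which $e_j=\theta\bar v+O(n^{0.3})$ are direct. The $v$ students it admits under ABM are determined by $\pi$ and by where the students apply. Hence $\theta v+O(n^{0.3})$ of them are direct. By Lemma 2(ii),

$$c_{t+1}^{\mathrm{BM}^\pi}-c_{t+1}^{\mathrm{ABM}^\pi}\ \ge\ \min\{v,e_j\}-\theta v-O(n^{0.3})\ \ge\ \min\{(1-\theta)v,\ \theta(\bar v-v)\}-O(n^{0.3}).$$

The right side is $\Omega(n^{0.4})$. So with probability $1-o(1)$, either the assignments coincide or their cumulative rank distributions differ by more than $n^{1/3}$ in some coordinate. Together with (7) for the distribution concentrated on $\pi$, this proves (b). ∎
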